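# Quadratic and Cubic Convergence of MIQP-based Decomposition for Nonlinear Mixed-Integer Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition algorithm of Bürger et al. (2023) rounds a relaxed optimal control by solving one Mixed-Integer Quadratic Program (MIQP). Its known error bound concerns a fixed grid and presupposes that the computed and the optimal integer control are near the relaxed one. We remove this hypothesis and prove the conjectured quadratic convergence in the grid size $h$ for exactly integrated switched differential equations on equidistant grids, without hard state constraints or combinatorial constraints. We assume bounded trajectories, Lipschitz derivatives, a globally solved relaxation, and a regular Hessian approximation that is definite in the switching directions and in the continuous controls. Continuous controls enter only the drift or have a Lipschitz relaxed solution. Then every MIQP minimizer is optimal up to $O(h^2)$. For smooth problems without continuous controls, the exact Hessian improves the distance from the integer optimal value to $O(h^3)$. This requires commuting switched vector fields, trapezoidal stage costs, a coercive reduced Hessian, and a unique continuous-time relaxed solution. Examples show that both orders are sharp and that the cubic order fails without commutativity.

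*Key words:* Mixed-integer optimal control; switched nonlinear systems; error bounds

## 1 Introduction

### 1.1 Background and motivation

Decomposition methods for Mixed-Integer Optimal Control Problems (MIOCPs) compute a relaxed control $y^*$, derive an integer control $y^{**}$ from it, and reoptimize the continuous variables. Bürger et al. (2023) obtain $y^{**}$ from an MIQP with Gauss-Newton (GN) Hessian. With $y^\circ$ an optimal integer control and $J_{\rm NLP}$ the optimal value for fixed integers, their main result, Theorem 2, reads

$$|J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^\circ)|\le C_1\big(\|y^*-y^{**}\|^2+\|y^*-y^\circ\|^2\big).\tag{1}$$

It requires second-order sufficient conditions and assumes that $y^{**}$ and $y^\circ$ lie in a small ball around $y^*$. The radius and $C_1$ may depend on the grid, and the right-hand side contains the unknown output of the algorithm. Hence (1) gives no convergence rate. Its authors conjecture quadratic convergence in the grid size and suggest that the exact Hessian might give one more order of consistency. This work addresses both questions.

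### 1.2 Relevant literature

Rounding by Combinatorial Integral Approximation (CIA) (Sager et al., 2011) has an objective error of order $h$ (Sager et al., 2012). Roundings that respect the support of the relaxed control are studied by Manns et al. (2021) and Bestehorn and Kirches (2020). Veliov (2010) obtains orders above one for approximation by piecewise constant, non-integer controls. These results do not concern the control selected by the MIQP.

Ghezzi et al. (2024) iterate MIQP steps and reach global optimality for convex problems. The closest recent result is due to Nurkanović (2026), who extends (1) to MIQPs with a fixed or relaxed horizon tail. That bound also concerns a fixed grid and retains the closeness assumption. We know of no earlier convergence rate for the single MIQP step.

Our proofs draw on several classical ideas. Integrated control variations and the role of Lie brackets go back to Goh (1966); see Dmitruk (1987) for cubic terms and Bressan and Rampazzo (1991) for the change of variables for commuting fields. Exchange arguments come from proximity theory for separable objectives (Granot and Skorin-Kapov, 1990; Hochbaum and Shanthikumar, 1990). Our auxiliary projection estimate is a relative of the spline theorem of Shadrin (2001), and its induction on the rank follows the pattern of Aharoni et al. (1984).

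### 1.3 Contribution

We consider the switched systems of Section 2, which form a subclass of the programs covered by (1). Hard state constraints are excluded.

* Under Assumptions 1 and 2 (regular data and a sufficiently definite Hessian approximation), every MIQP minimizer is within $O(h)$ of $y^*$ in the CIA norm and is optimal up to $O(h^2)$ (Theorem 1). We need no closeness assumption, second-order sufficient condition, uniqueness, or switching structure.
* Under Assumption 3 (which adds smoothness, commutativity, coercivity, and uniqueness, and excludes continuous controls), the exact Hessian gives an error of $O(h^3)$ relative to the integer optimum (Theorem 2). The integer gap can be of order $h^2$ in this setting, so the estimate cannot follow from a comparison with the relaxed value.
* Both orders are sharp.

Two corollaries give variants for combinatorial constraints and soft state constraints.

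### 1.4 Outline

Sections 2 and 3 state the problem and the algorithm. Section 4 proves the error bounds, Section 5 contains the examples, and Section 6 concludes. Appendix A proves the projection estimate.

## 2 Mixed-integer optimal control problems

### 2.1 Problem formulation

Let $h=T/N$, $t_k=kh$, and $I_k=[t_{k-1},t_k)$. Let $P\subset\mathbb R^m$ be the unit simplex with vertices $e_1,\dots,e_m$, and let $U$ be a polytope. Controls take constant values $y_k\in P$ and $u_k\in U$ on the cell $I_k$. We call $y\in\mathbf P:=P^N$ *binary* if every $y_k$ is a vertex. The state solves

$$\dot x=f(t,x,u,y):=f_0(t,x,u)+\Gamma(t,x,u)\,y\tag{2}$$

from a fixed initial value, where $\Gamma$ has the columns $f_1,\dots,f_m$. The MIOCP is to minimize

$$F(y,u):=\sum_{k=1}^N\mu_k\ell_k(x(t_k))+h\sum_{k=1}^N\ell^u_k(u_k)+V_{\rm f}(x(T))\tag{3}$$

over binary $y$ and $u\in U^N$. Here $\mu_k=h$ for $k<N$ and $\mu_N\in\{h/2,h\}$. Integral costs, including mode-dependent ones, can enter $V_{\rm f}$ through an additional state.

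We set $J_{\rm NLP}(y):=\min_uF(y,u)$ and let $y^\circ$ be a binary minimizer of $J_{\rm NLP}$. We let $(y^*,u^*)$ be any global minimizer of $F$ on $\mathbf P\times U^N$, with state $x^*$ and value $F^*$.

**Assumption 1.** All trajectories remain in a fixed compact convex set. On this set, with a constant $L$ independent of $N$:

1. The functions $f_0,\dots,f_m,\ell_k,\ell_k^u,V_{\rm f}$ are continuously differentiable in $(x,u)$. They and their first derivatives are bounded by $L$ and $L$-Lipschitz in $(x,u)$. The drift $f_0$ is measurable in $t$.
2. $\Gamma$ and $\partial_x\Gamma$ are $L$-Lipschitz in $t$. Either $\Gamma$ does not depend on $u$, or $|u^*_{k+1}-u^*_k|\le Lh$ for all $k$.

### 2.2 Notational simplifications

The letter $C$ and the $O$-notation stand for constants independent of $N$ and of the controls considered. Define

$$X:=\Big\{a\in\mathbb R^m:\sum_i a_i=0\Big\},\qquad E:=\{e_j-e_i:i\ne j\}.$$

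For $y\in\mathbf P$ we write

$$v:=y-y^*,\qquad w(t):=\int_0^tv,\qquad w_k:=w(t_k),\qquad \delta:=\|v\|_{\rm CIA}:=\max_k|w_k|_\infty .$$

Superscripts on $y$ carry over to $v$, $w$, and $\delta$. Sequences $\phi=(\phi_k)$ in $X$ are identified with their piecewise linear interpolants, and $\|\phi\|_1:=\sum_k\mu_k|\phi_k|_1$.

We abbreviate $\Gamma(t):=\Gamma(t,x^*,u^*)$, $\Gamma_k:=\Gamma(t_k)$, and $A(t):=\partial_xf(t,x^*,u^*,y^*)$. The adjoint $p$ solves $\dot p=-A^\top p$ within the cells, with

$$p(t_k-)=p(t_k+)+\mu_k\nabla\ell_k(x^*(t_k))\quad(k<N),\qquad p(T-)=\nabla(V_{\rm f}+\mu_N\ell_N)(x^*(T)).$$

Let $M(t)$ have the rows $p^\top\partial_xf_i(t,x^*,u^*)$. We take right-continuous versions of these functions, extended continuously to $T$. By Assumption 1, $\Gamma$, $p$, and $M$ are bounded and have variation at most $C(|I|+h)$ on each interval $I$.

The first variation is $\Lambda(v):=\partial_yF(y^*,u^*)v=\int_0^Tp^\top\Gamma v$. First-order optimality gives vectors $\sigma_k$ such that

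$$\Lambda(y-y^*)=\sum_k\sigma_k^\top y_k\ge0,\qquad \sigma_k\ge0,\qquad\sigma_k^\top y_k^*=0.\tag{4}$$

It also gives $\partial_uF(y^*,u^*)(u-u^*)\ge0$ for $u\in U^N$.

## 3 Three-step decomposition algorithm

Step S1 computes $(y^*,u^*)$. Step S2 computes a binary minimizer $y^{**}$ of a model $J_{\rm QP}$. Step S3 evaluates $J_{\rm NLP}(y^{**})$.

To state the model, put $\Delta u:=u-u^*$ and $\xi_k:=\xi(t_k)$, where

$$\dot\xi=A\xi+\Gamma v+\partial_uf(t,x^*,u^*,y^*)\Delta u,\qquad\xi(0)=0.$$

For a block diagonal Hessian approximation, the quadratic program of Bürger et al. (2023) has the value

$$\begin{aligned}J_{\rm QP}(y):=F^*+\Lambda(v)+\min_{u\in U^N}\Big\{&\partial_uF(y^*,u^*)\Delta u+\tfrac12\sum_k\mu_k\xi_k^\top Q_k\xi_k\\&+\tfrac h2\sum_k\Delta u_k^\top R_k\Delta u_k+\tfrac12\xi_N^\top Q_{\rm f}\xi_N\Big\}.\end{aligned}\tag{5}$$

We always require $0\preceq Q_k,Q_{\rm f}\preceq LI$ and $R_k\succeq0$. Integration by parts and Gronwall's lemma give

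$$\xi_k=\Gamma_kw_k+\zeta_k,\qquad|\zeta_k|\le Ch\sum_{l\le k}\big(|w_l|+|\Delta u_l|\big).\tag{6}$$

The expression in braces is nonnegative, and $\Delta u=0$ is admissible. Therefore

$$0\le J_{\rm QP}(y)-F^*-\Lambda(v)\le C\delta^2.\tag{7}$$

**Assumption 2.** We have $R_k\succeq L^{-1}I$ and $\|Q_{k+1}-Q_k\|\le Lh$. The matrices $G_k:=\Gamma_k^\top Q_k\Gamma_k$ satisfy $a^\top G_ka\ge L^{-1}|a|^2$ for $a\in X$. Either $Q_{\rm f}=0$, or $\Gamma_N^\top Q_{\rm f}\Gamma_N$ satisfies the same inequality.

For a least squares term $\frac12|r(t_k,x)|^2$ in $\ell_k$, the GN choice is $Q_k=\partial_xr^\top\partial_xr$. The condition on $G_k$ then says that the residual detects every switching direction. For two modes and full state tracking, it says that $f_2-f_1$ stays away from zero along $x^*$.

Every problem admits a choice satisfying Assumption 2. Append states with $\dot Y=y$, let $Q_k$ be the identity on them and zero elsewhere, and take $R_k=I$ and $Q_{\rm f}=0$.

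## 4 Grid-independent approximation properties

### 4.1 First-order consistency

Let $\Omega:=\frac12(M\Gamma-\Gamma^\top M^\top)$ and $\mathcal A(v):=\int_0^Tv^\top\Omega w$.

**Lemma 1.** Under Assumption 1, every $y\in\mathbf P$ satisfies
$$F(y,u^*)-F^*=\Lambda(v)+\mathcal A(v)+O(\delta^2).$$

*Proof.* Let $x$ be the state for $(y,u^*)$ and $\Delta x:=x-x^*$. Then $\Delta\dot x=\Gamma v+O(|\Delta x|)$. Integration by parts and Gronwall's lemma show that $|\Delta x|\le C\delta$, and that $\Delta x-\Gamma w$ has supremum and total variation at most $C\delta$. Taylor expansion and the adjoint equation yield

$$F(y,u^*)-F^*=\int_0^Tp^\top(\Delta\dot x-A\Delta x)+O(\delta^2)=\Lambda(v)+\int_0^Tv^\top M\Delta x+O(\delta^2).$$

Integrating by parts again, we may replace $\Delta x$ by $\Gamma w$ at a cost of $O(\delta^2)$. The symmetric part of $M\Gamma$ is integrated against $\frac12\,\mathrm d(ww^\top)$. It has bounded variation, so it also contributes $O(\delta^2)$. □

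The term $\mathcal A$ is a weighted signed area and is missing from (5). At a stationary point it can be of order $\delta$ (Example 4). At a minimizer it is smaller: if $w$ enclosed a large area, parts of $v$ could be assembled into a descent step.

**Proposition 1.** Under Assumption 1, every $y\in\mathbf P$ satisfies

$$|F(y,u^*)-F^*-\Lambda(v)|\le C\delta\big(\delta+\sqrt{\Lambda(v)}\big).\tag{8}$$

*Proof.* Let $\delta>0$ and $\rho:=\delta+\sqrt{\Lambda(v)}$. By Lemma 1, it suffices to prove $|\mathcal A(v)|\le C\delta\rho$.

*Step 1: admissible parts of $v$.* Regard $a=e_j-e_i$ as an arc from $i$ to $j$. On each cell write $v=\sum_{a\in E}\pi_aa$ with $\pi_a\ge0$, using only arcs from negative to positive components of $v$. Since $h|v_k|_\infty\le2\delta$, we have $h\pi_a\le m\delta$.

Let $0\le\pi'\le\pi$ be constant on cells, and put $v':=\sum_a\pi_a'a$. Then $y^*+v'$ lies componentwise between $y^*$ and $y$, so it belongs to $\mathbf P$. Every arc used starts in the support of $y_k^*$, so (4) gives $\Lambda(v')\le\Lambda(v)\le\rho^2$. Optimality of $y^*$ and Lemma 1 imply

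$$-\mathcal A(v')\le\rho^2+C\|v'\|_{\rm CIA}^2.\tag{9}$$

*Step 2: decomposition into cycles.* Put $\Pi_a(t):=\int_0^t\pi_a$. At each grid point, add the flow of the preceding cell to a stock. Then cancel flow on simple directed cycles until the stock is acyclic. Let $\vartheta_c(t_k)$ be the total amount cancelled so far on the cycle $c$, interpolated linearly in time, and let $K_a:=\sum_{c\ni a}\vartheta_c$.

The stock at $t_k$ is an acyclic flow with net inflow $w_k$. It decomposes into paths of total value $|w_k|_1/2$. Hence

$$0\le\Pi_a-K_a\le m\delta,\tag{10}$$

and $\vartheta_c$ increases by at most $2m\delta$ on one cell.

For $a\in c$, write $\vartheta_c=\psi_{a,c}\circ K_a$, where $\psi_{a,c}$ is nondecreasing, 1-Lipschitz, and constant beyond $K_a(T)$. Define

$$w^c:=\sum_{a\in c}\psi_{a,c}(\Pi_a)\,a.$$

By (10), $|\psi_{a,c}(\Pi_a)-\vartheta_c|\le m\delta$. Since $\sum_{a\in c}a=0$, it follows that $|w^c|\le C\delta$. On any interval, the variation of $w^c$ is at most $C$ times the sum of $\delta$ and the increment of $\vartheta_c$.

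The remainder $w-\sum_cw^c=\sum_a(\Pi_a-K_a(T))_+\,a$ has total variation at most $C\delta$. All terms of $\mathcal A(v)$ involving it are $O(\delta^2)$, directly or after integration by parts. The number of cycles depends only on $m$. It thus remains to bound

$$\mathcal A_{c,c'}:=\int_0^T(\dot w^c)^\top\Omega w^{c'}$$

for a fixed pair of cycles, possibly equal.

*Step 3: an upper bound.* Divide the grid into consecutive blocks. A block ends at the first grid point at which both $\vartheta_c$ and $\vartheta_{c'}$ have increased by at least $(m+1)\rho$ since its start. The last block may be incomplete. On every block, one of $w^c,w^{c'}$ has variation at most $C\rho$. On every complete block, (10) shows that $\Pi_a$ increases by at least $\rho$ for all $a\in c\cup c'$.

Group the complete blocks into runs of $2m$ consecutive blocks. At most $2m$ blocks are left over. For a run $I$, fix $t_I\in I$, let $\nu_I$ be the variation of $\Omega$ on $I$, and put

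$$\omega_I:=\max_{a,b\in c\cup c'}|a^\top\Omega(t_I)b|.$$

Both $w^c$ and $w^{c'}$ take values in the span of $c\cup c'$. Thus each block of $I$ contributes at most $C\delta\rho(\omega_I+\nu_I)$ to $|\mathcal A_{c,c'}|$. This is immediate if $w^c$ has the small variation, and follows by integration by parts otherwise. Each leftover block contributes at most $C\delta\rho$. As $\sum_I\nu_I\le C$,

$$|\mathcal A_{c,c'}|\le C\delta\rho\Big(1+\sum_I\omega_I\Big).\tag{11}$$

*Step 4: a competing control.* List the arcs of $c$ together with those of $c'$, keeping repetitions. This gives $r\le2m$ vectors with sum zero. For a run $I$ and an ordering $a_1,\dots,a_r$, let

$$S:=\sum_{s'<s}a_s^\top\Omega(t_I)a_{s'}.$$

Swapping adjacent entries $a,b$ changes $S$ by $\pm2a^\top\Omega(t_I)b$, and reversing the ordering changes the sign of $S$. Hence some ordering has $S\le-\omega_I$.

On the $s$-th block of $I$, $s\le r$, let $\pi'_{a_s}$ be the multiple of $\pi_{a_s}$ with integral $\rho$. Set $\pi'=0$ on all other arcs and blocks, and do this for every run. Then $0\le\pi'\le\pi$. During each run, the integral of $v'$ traverses the closed polygon with sides $\rho a_1,\dots,\rho a_r$. Consequently,

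$$\|v'\|_{\rm CIA}\le C\rho,\qquad\mathcal A(v')\le\rho^2\sum_I(-\omega_I+C\nu_I).$$

Now (9) gives $\sum_I\omega_I\le C$, and (11) completes the proof. □

### 4.2 Distance between integer and relaxed controls

To use (8), we must bound $\delta^{**}$. Comparing objective values will only give $\|w^{**}\|_1=O(h)$, so a further argument is needed. We start from a standard rounding fact, cf. Bestehorn and Kirches (2020).

**Lemma 2.** Every $y'\in\mathbf P$ is a convex combination of binary controls $y''$ with the following properties. If $y'_{k,i}=0$, then $y''_{k,i}=0$. Each sum $\sum_{l\le k}y''_{l,i}$ is the floor or the ceiling of $\sum_{l\le k}y'_{l,i}$.

*Proof.* Impose these conditions as linear bounds, together with $y''\in\mathbf P$. The index sets of the constraints form two laminar families, one for the cells and one for the modes. The incidence matrix of the union of two laminar families is totally unimodular (Schrijver, 2003, Chapter 41). Hence the polytope, which contains $y'$, has integer vertices. □

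Applying Lemma 2 to $y^*$, we fix a binary control $\hat y$ with

$$\hat\delta\le h,\qquad\sigma_k^\top\hat y_k=0\ \text{ for all }k,\qquad\Lambda(\hat v)=0.\tag{12}$$

For a binary $y$, put $a_k:=y_k-\hat y_k\in E\cup\{0\}$. An *elementary exchange* for $y$ is a sequence

$$\phi_k=h\sum_{l\le k}\chi_la_l,\qquad\chi\in\{0,1\}^N,\qquad\max_k|\phi_k|_\infty\le h.\tag{13}$$

The control with values $y_k-\chi_ka_k$ is binary and has the integrated deviation $w-\phi$. By (4) and (12), its value of $\Lambda$ does not exceed that of $y$.

The next lemma is proved in Appendix A.

**Lemma 3.** Let $G$ be symmetric with $L^{-1}|a|^2\le a^\top Ga\le L|a|^2$ on $X$. Take arbitrary positive weights $\mu_k$ and labels $a_k\in E\cup\{0\}$. Equip finite sequences in $X$ with the inner product $\sum_k\mu_k\phi_k^\top G\phi'_k$. Then the orthogonal projection onto
$$\{\phi:\phi_k-\phi_{k-1}\in\mathbb Ra_k\text{ for all }k\}$$
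is bounded in the maximum norm by a constant depending only on $m$ and $L$.

**Proposition 2.** Let $G_k$ be symmetric matrices that are bounded and positive definite on $X$, uniformly in $k$ and $N$, with $\|G_{k+1}-G_k\|\le Ch$. Let $\beta\in\{0,1\}$. Suppose that a binary $y$ satisfies

$$\|w\|_1+\beta|w_N|\le\kappa,\qquad\sum_k\mu_kw_k^\top G_k\phi_k\le\kappa\|\phi\|_1\tag{14}$$

for all elementary exchanges with $\beta\phi_N=0$. Then $\delta\le C(\kappa+h)$.

*Proof.* Put $d:=w-\hat w$, so that $d_0=0$ and $d_k-d_{k-1}=ha_k$. By (12), (14) holds for $d$ with $\kappa_1:=\kappa+Ch$.

*Step 1: fractional exchanges.* We claim that the second inequality extends to $\phi_k=h\sum_{l\le k}\chi_la_l$ for all real $\chi\ge0$ with $\beta\phi_N=0$. By homogeneity, assume $\chi\le1$ and $|\phi_k|_\infty<h$. Apply Lemma 2 to the control $(y_k-\chi_ka_k)_k$. It represents $\phi$ as a convex combination of elementary exchanges $\phi''$ with $\phi''_{k,i}\in\{0,h\operatorname{sign}\phi_{k,i}\}$. These satisfy $\beta\phi''_N=0$, and $\|\phi\|_1$ is the same convex combination of their norms. The claim follows.

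*Step 2: localization.* Let $D:=|d_{k_0}|=\max_k|d_k|$, and assume $D>0$. Let $\tau\in(0,1]$, to be chosen independently of $N$. We may assume $h\le\tau$, because otherwise $D\le Ch/\tau$ trivially.

By the bound on $\|d\|_1$, we can choose $k_-<k_0\le k_+$, both within time $2\tau$ of $t_{k_0}$, such that $|d_{k_-}|\le C\kappa_1/\tau$ and either $|d_{k_+}|\le C\kappa_1/\tau$ or $k_+=N$. If $k_+=N$ and $\beta=0$, we call the right end *free*. All other ends are *fixed*, and $|d_j|\le C\kappa_1/\tau$ at each fixed end $j$.

Let $\mathcal K$ be the polyhedral cone of sequences $(\phi_{k_-},\dots,\phi_{k_+})$ in $X$ with $\phi_k-\phi_{k-1}\in\mathbb R_+a_k$. Put $G:=G_{k_0}$, and let $|\cdot|_G$ be the associated norm on $X$. If $\phi\in\mathcal K$ vanishes at the fixed ends, Step 1 applies to its extension by zero and gives

$$\sum_k\mu_kd_k^\top G\phi_k\le\kappa_2\sum_k\mu_k|\phi_k|_G,\qquad\kappa_2:=C(\kappa_1+\tau D).$$

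*Step 3: $d$ is a projection.* By the minimax theorem, there are $g_k\in X$ with $|g_k|_G\le\kappa_2$ such that $\sum_k\mu_k(d_k-g_k)^\top G\phi_k\le0$ for all these $\phi$. By Farkas' lemma, there are multipliers $\nu_j\in X$ at the fixed ends such that

$$\sum_{k\text{ not fixed}}\mu_k(d_k-g_k)^\top G\phi_k+\sum_{j\text{ fixed}}\nu_j^\top G\phi_j\le0\qquad\text{for all }\phi\in\mathcal K.$$

At each fixed end, replace $\mu_j$ by a weight so large that $|\nu_j|/\mu_j\le\kappa_1$, and set $g_j:=d_j-\nu_j/\mu_j$. The last inequality now says that $d$ is the projection of $g$ onto the polyhedron $d-\mathcal K$ in the weighted inner product. This polyhedron contains $0$, since $d\in\mathcal K$.

The projection onto a polyhedron is continuous and piecewise affine. The linear part of each piece is the orthogonal projection onto the direction space of a face. Here every such space has the form in Lemma 3, with some labels replaced by zero. Following the segment from $0$ to $g$, we obtain

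$$D\le C\max_k|g_k|\le C(\kappa_1/\tau+\tau D),$$

with $C$ independent of $\tau$. Choose $\tau$ with $C\tau\le1/2$, and use $\delta\le D+h$. □

### 4.3 Implications for the decomposition algorithm

**Theorem 1.** Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $T$, $L$, and the dimensions, such that for every $N$ and every binary minimizer $y^{**}$ of $J_{\rm QP}$,

$$\|y^{**}-y^*\|_{\rm CIA}\le Ch$$

and

$$0\le J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^\circ)\le J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^*)\le Ch^2.\tag{15}$$

*Proof.* Put $\beta=0$ if $Q_{\rm f}=0$, and $\beta=1$ otherwise. Let $(v,w,\Delta u,\xi)$ belong to $y^{**}$ and the corresponding minimizer in (5). By (7) and (12),
$$J_{\rm QP}(y^{**})\le J_{\rm QP}(\hat y)\le F^*+Ch^2.$$
All terms added to $F^*$ in (5) are nonnegative, so

$$\Lambda(v)+\sum_k\mu_k\xi_k^\top Q_k\xi_k+h\sum_k|\Delta u_k|^2+\xi_N^\top Q_{\rm f}\xi_N\le Ch^2.\tag{16}$$

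Assumption 2, (6), and the trivial bound $h|w_k|\le Ch$ give

$$|w_k|\le C|Q_k^{1/2}\xi_k|+Ch\sum_{l<k}|w_l|+Ch.$$

The discrete Gronwall lemma and (16) imply $\|w\|_1\le Ch$. By (6), $\max_k|\zeta_k|\le Ch$. If $\beta=1$, then (16) also gives $|w_N|+|\xi_N|\le Ch$.

Let $\phi$ be an elementary exchange with $\beta\phi_N=0$, and perform it while keeping $u$ fixed. The linearized state becomes $\xi-\eta$, where $\eta_k=\Gamma_k\phi_k+O(\|\phi\|_1)$ by (6). Since $\Lambda$ does not increase, optimality of $y^{**}$ gives

$$\sum_k\mu_k\xi_k^\top Q_k\eta_k+\xi_N^\top Q_{\rm f}\eta_N\le\tfrac12\sum_k\mu_k\eta_k^\top Q_k\eta_k+\tfrac12\eta_N^\top Q_{\rm f}\eta_N.$$

We have $|\eta_k|\le Ch$, $\sum_k\mu_k|\eta_k|\le C\|\phi\|_1$, and $\beta|\eta_N|\le C\|\phi\|_1$. Hence the right-hand side and the terminal term on the left are $O(h\|\phi\|_1)$. Inserting $\xi_k=\Gamma_kw_k+O(h)$ and using $\|w\|_1\le Ch$, we find

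$$\sum_k\mu_kw_k^\top G_k\phi_k\le Ch\|\phi\|_1.$$

Proposition 2 yields $\delta^{**}\le Ch$. Finally, (8) and (16) give
$$J_{\rm NLP}(y^{**})\le F(y^{**},u^*)\le F^*+Ch^2.$$
The other inequalities in (15) follow from the optimality of $y^\circ$ and $y^*$. □

The upper bound already holds for $(y^{**},u^*)$, so step S3 need not be solved globally.

Assumption 2 can be traded for additional linear constraints. This also permits soft state constraints $b_k(x(t_k))\le s_k$ with penalty $\frac12\mu_k|s_k|^2$, where $b_k$ satisfies the bounds in Assumption 1. As in Bürger et al. (2023), such constraints are linearized in the MIQP.

**Corollary 1.** Let Assumption 1 hold, possibly with soft state constraints. Fix $K\ge1$ and add the constraint $\|y-y^*\|_{\rm CIA}\le Kh$ to step S2. Then (15) holds without Assumption 2, with $C$ depending also on $K$.

*Proof.* Eliminating the slacks adds $\frac12|b_k(x)_+|^2$ to $\ell_k$, which preserves Assumption 1. In the model it adds $\frac12|(b_k+\partial_xb_k\,\xi_k)_+|^2$. This convex function exceeds its linearization at $\xi_k=0$ by at most $C|\xi_k|^2$, so (7) persists. Since $\hat y$ is feasible, $\Lambda(v^{**})\le Ch^2$. Now apply (8). □

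For combinatorial constraints, such as dwell times, we obtain a counterpart of (1) that is global and independent of the grid.

**Corollary 2.** Let Assumption 1 hold, without continuous controls. Restrict the MIOCP and step S2, but not step S1, to any nonempty set of binary controls. With $\bar\delta:=\delta^{**}+\delta^\circ$,

$$0\le J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^\circ)\le C\bar\delta\Big(\bar\delta+\sqrt{J_{\rm NLP}(y^\circ)-F^*}\Big).$$

*Proof.* By (8) and Young's inequality, $\Lambda(v^\circ)\le2(J_{\rm NLP}(y^\circ)-F^*)+C\bar\delta^2$. By (7) and the optimality of $y^{**}$, $\Lambda(v^{**})\le\Lambda(v^\circ)+C\bar\delta^2$. Apply (8) to both controls and subtract. □

### 4.4 The exact Hessian

In this subsection there are no continuous controls, so $J_{\rm NLP}=F$. With the exact Hessian of the Lagrangian, eliminating the states from the MIQP gives the model

$$J_{\rm EX}(y):=F^*+\Lambda(v)+\tfrac12F''(y^*)(v,v).$$

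Put $\beta=0$ if $\partial_xV_{\rm f}\,\Gamma$ vanishes identically, and $\beta=1$ otherwise.

**Assumption 3.** Assumption 1 holds, there are no continuous controls, and:

1. The fields $f_0,\dots,f_m$ are autonomous, $\ell_k=\ell(t_k,\cdot)$, and $\mu_N=h/2$. The functions $f_i,\ell,V_{\rm f}$ are smooth and independent of $N$.
2. The Lie brackets $[f_i,f_j]$ vanish for $1\le i,j\le m$.
3. $F''(y^*)(v,v)\ge L^{-1}\big(\sum_k\mu_k|w_k|^2+\beta|w_N|^2\big)$ for all $v\in X^N$.
4. The problem of minimizing $\int_0^T\ell(t,x)\,\mathrm dt+V_{\rm f}(x(T))$ over measurable controls with values in $P$ has a unique solution.

Condition (3) makes $J_{\rm EX}$ convex. Condition (2) is no restriction for two modes, because $f_1$ can be moved into the drift.

**Theorem 2.** Let Assumption 3 hold. There is a constant $C$, independent of $N$, such that every binary minimizer $y^{**}$ of $J_{\rm EX}$ and every optimal integer control $y^\circ$ satisfy

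$$\|y^{**}-y^*\|_{\rm CIA}+\|y^\circ-y^*\|_{\rm CIA}\le Ch,\qquad0\le J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^\circ)\le Ch^3.$$

*Proof.* Since $F$ and $\delta$ are bounded, it suffices to consider small $h$.

*Step 1: $\delta^\circ\to0$.* By (8) and (12),

$$F^*\le F(y^\circ)\le F(\hat y)\le F^*+Ch^2.\tag{17}$$

Weak-$*$ convergence of the controls as $N\to\infty$ implies uniform convergence of the states and convergence of (3) to the continuous-time cost. Comparison with the cell averages of the continuous-time solution shows that all weak-$*$ cluster points of $y^*$ and $y^\circ$ are optimal. By uniqueness they coincide. Thus $\delta^\circ\to0$, uniformly over the choice of minimizers.

*Step 2: change of variables.* For small $a\in X$, let $\Psi(a,z)$ be the time-one flow of the field $\Gamma(\cdot)a$ starting at $z$. Commutativity gives $\partial_a\Psi=\Gamma(\Psi)$ on $X$ and $\partial_z\Psi\,\Gamma(z)=\Gamma(\Psi)$. Hence $x=\Psi(w,z)$, where $z(0)=x(0)$ and

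$$\dot z=g(z,w)+\Gamma(z)y^*,\qquad g(z,a):=\partial_z\Psi(a,z)^{-1}f_0(\Psi(a,z)).\tag{18}$$

This expresses $F(y)$ as a smooth function $\tilde F(w)$ on a ball $\|w\|_\infty\le\epsilon$, with $\epsilon$ independent of $N$. If $\beta=0$, then $V_{\rm f}(\Psi(a,z))=V_{\rm f}(z)$.

Put $\|\phi\|_*:=\|\phi\|_1+\beta|\phi_N|$. Equation (18) contains $w$ but not $\dot w$. Applying Gronwall's lemma to its variational equations bounds each of the first three variations of $z$ by $C$ times the norm $\|\cdot\|_1$ of one direction and the maximum norms of the others. By the chain rule, throughout the ball,

$$|\tilde F''(\phi,\phi')|\le C\|\phi\|_*\|\phi'\|_\infty,\qquad|\tilde F'''(\phi,\phi',\phi'')|\le C\|\phi\|_*\|\phi'\|_\infty\|\phi''\|_\infty.\tag{19}$$

The Taylor remainder $\mathcal R(w):=F(y)-J_{\rm EX}(y)$ therefore satisfies

$$|\mathcal R(w)|\le C\|w\|_*\|w\|_\infty^2,\qquad|\mathcal R'(w)\phi|\le C\|\phi\|_*\|w\|_\infty^2.\tag{20}$$

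*Step 3: structure of the Hessian.* Let $H:=\tilde F''(0)$. At $w=0$, the transformed problem has the state $x^*$ and the adjoint $p$. Thus $H$ is the second variation of its Lagrangian. All terms of $H(\phi,\phi')$ that contain a first variation of $z$, as well as the terminal terms, are $O(\|\phi\|_*\|\phi'\|_*)$. The other terms are

$$\int_0^T\phi^\top G^0(t)\phi'\,\mathrm dt+\sum_k\mu_k\phi_k^\top G_k^1\phi_k',$$

where $G^0(t)$ and $G^1_k$ are the Hessians at $a=0$ of $p(t)^\top g(x^*(t),a)$ and $\ell_k(\Psi(a,x^*(t_k)))$. Put $G_k:=G^0(t_k)+G_k^1$. These matrices are bounded, and $\|G_{k+1}-G_k\|\le Ch$. Expanding $\phi'$ in hat functions, whose integrals are the weights $\mu_k$, gives

$$\Big|H(\phi,\phi')-\sum_k\mu_k\phi_k^\top G_k\phi_k'\Big|\le C\big(h\|\dot\phi\|_\infty+\|\phi\|_*\big)\|\phi'\|_*.\tag{21}$$

For a unit vector $a\in X$, take $\phi=\phi'$ equal to $a$ times a tent function of height one. Let its support consist of $2\lceil h^{-1/2}\rceil$ cells in $[0,T]$ and contain $t_k$. Then (21) and Assumption 3(3) yield $a^\top G_ka\ge L^{-1}-C\sqrt h$. So the matrices $G_k$ are admissible in Proposition 2.

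*Step 4: distance estimates.* By (12) and (19), $J_{\rm EX}(y^{**})\le J_{\rm EX}(\hat y)\le F^*+Ch^2$. Coercivity and $\Lambda\ge0$ give $\|w^{**}\|_*\le Ch$. In the same way, (17) and (20) give
$$\|w^\circ\|_*^2\le Ch^2+C\|w^\circ\|_*(\delta^\circ)^2,$$
and hence $\|w^\circ\|_*\le C(h+(\delta^\circ)^2)$.

Let $\phi$ be an elementary exchange for $y^\circ$ with $\beta\phi_N=0$. By Step 1, the segment from $w^\circ$ to $w^\circ-\phi$ lies in the $\epsilon$-ball. Optimality of $y^\circ$, (19), and (20) imply

$$H(w^\circ,\phi)\le\tfrac12H(\phi,\phi)+\mathcal R(w^\circ-\phi)-\mathcal R(w^\circ)\le C\big(h+(\delta^\circ)^2\big)\|\phi\|_1.$$

Because $\|\dot w^\circ\|_\infty\le1$, (21) now gives (14) with $\kappa=C(h+(\delta^\circ)^2)$. Proposition 2 yields $\delta^\circ\le C(h+(\delta^\circ)^2)$. Since $\delta^\circ\to0$, we conclude $\delta^\circ\le Ch$. The same argument without the remainder terms gives $\delta^{**}\le Ch$.

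*Step 5: conclusion.* As $J_{\rm EX}(y^{**})\le J_{\rm EX}(y^\circ)$, (20) gives
$$F(y^{**})-F(y^\circ)\le\mathcal R(w^{**})-\mathcal R(w^\circ)\le Ch^3.\qquad\square$$

## 5 Sharpness of the bounds

In all examples, $T=1$, $x(0)=0$, $\mu_N=h/2$, and there are no continuous controls. Subscripts of $x$ and $y$ now denote components.

**Example 1 (the GN order is two).** Let $m=3$, $\bar y=(1,2,4)/7$, $\dot x=y-\bar y$, $V_{\rm f}=0$, and

$$\ell(x)=\tfrac12|x|^2+\tfrac12\big(1+(5x_1+x_2)^2\big)^2.$$

Then $y^*=\bar y$ and $\Lambda=0$, and the GN choice is $Q_k=I$. Assumptions 1–3 hold. For $k=1,\dots,7$, the unique integer vectors with sum $k$ nearest to $k\bar y$ are

$$(0,0,1),\ (0,1,1),\ (0,1,2),\ (1,1,2),\ (1,1,3),\ (1,2,3),\ (1,2,4).$$

If $7$ divides $N$, the unique GN-MIQP minimizer therefore repeats the modes $3,2,3,1,3,2,3$. Swap the first two modes of each period. This changes one nodal state per period, from $h(-1,-2,3)/7$ to $h(-1,5,-4)/7$, and lowers $\ell$ there by at least $5h^2/7$. Thus

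$$J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^\circ)\ge5h^2/49.$$

For the same problem, the exact Hessian has error $O(h^3)$ by Theorem 2. With $Q_k=0$, every binary control minimizes the model, so Assumption 2 cannot simply be dropped from Theorem 1.

**Example 2 (the exact Hessian order is three).** Let $m=2$, $\dot x=y_2-\frac12$, $\ell=x^2+x^3$, and $V_{\rm f}=0$. Since $|x|\le\frac12$, we have $x^*=0$, and Assumption 3 holds. For even $N$, the minimizers of $J_{\rm EX}$ have $x(t_k)=0$ at even nodes and $x(t_k)=\pm h/2$ at odd nodes. The one with only plus signs costs $h^3/8$ more than the one with only minus signs. The integer gap is at least $h^2/16$.

**Example 3 (commutativity is needed for order three).** Let $m=3$ and

$$\dot x_i=y_i-\tfrac13\quad(i=1,2,3),\qquad\dot x_4=x_1^2\,(y_2-\tfrac13),$$

with $\ell=\frac12(x_1^2+x_2^2+x_3^2)$ and $V_{\rm f}=\ell+x_4$. By convexity, $\int x_1^2\le\sum_k\mu_kx_1(t_k)^2$. Hence $F\ge\frac13\sum_k\mu_k\ell(x(t_k))$, and $y^*=(1,1,1)/3$ is the unique relaxed minimizer. All parts of Assumption 3 except (2) hold.

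If $3$ divides $N$, every concatenation of permutations of the three modes minimizes $J_{\rm EX}$. The order $1,2,3$ adds $h^3/9$ to $x_4$, and the order $1,3,2$ adds $-h^3/9$. Some minimizer therefore has error at least $2h^2/27$.

**Example 4 (stationarity is not sufficient).** In Example 3, replace $x_1^2$ by $x_1$ in the equation for $x_4$. The control $\bar y=(1,1,1)/3$ is still stationary, and the GN-MIQP formed there has the same minimizers. Each period $1,2,3$ adds $h^2/6$ to $x_4$. For this minimizer, $F(y^{**})-F(\bar y)\ge h/18$. Thus step S1 cannot return an arbitrary stationary point in Proposition 1 or Theorem 1.

## 6 Conclusion and future work

Under Assumptions 1 and 2, one MIQP step yields an integer control that is optimal up to $O(h^2)$, and its closeness to the relaxed control is a consequence of the assumptions. Under Assumption 3, the exact Hessian reaches the integer optimal value up to $O(h^3)$. Neither order can be improved.

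We have not treated hard state constraints, integration errors, or non-equidistant grids. For soft state constraints we need the additional constraint of Corollary 1, and for combinatorial constraints we have only the estimate of Corollary 2. These cases are natural subjects for further work.

## A Proof of Lemma 3

In this appendix, $X$ carries the inner product $\langle a,b\rangle=a^\top Gb$ and its norm. Identify a sequence with a step function whose $k$-th value is taken on an interval of length $\mu_k$. Call a break point a *knot* if its label is nonzero. The subspace of Lemma 3 becomes the space $\mathcal S$ of step functions that jump only at knots, by multiples of the labels. The projection becomes the $L^2$ projection.

Fix $b\in X$ and an interior point $s_0$ that is not a knot. Let $\gamma\in\mathcal S$ satisfy $\int\langle\gamma,\phi\rangle=\langle b,\phi(s_0)\rangle$ for all $\phi\in\mathcal S$. The projection $\bar g$ of $g$ satisfies $\langle b,\bar g(s_0)\rangle=\int\langle\gamma,g\rangle$. It therefore suffices to prove $\int|\gamma|\le C|b|$.

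**Strings.** A *string* on an interval is a continuous function $\lambda$ that is affine between knots and has the following property. At each interior knot $s$ with label $a$, we have $\langle\lambda(s),a\rangle=0$, and $\dot\lambda$ jumps by a multiple of $a$. Then $\langle\lambda,\dot\lambda\rangle$ is continuous and nondecreasing, so $|\lambda|^2$ is convex.

Let $\operatorname{def}\lambda$ be the largest amount by which the chord of $|\lambda|^2$ over the interval exceeds $|\lambda|^2$. This number does not increase under restriction, and it is at most $\max|\lambda|^2-\min|\lambda|^2$. The *rank* of an interval is the dimension of the span of the labels at its interior knots.

Integrating from the left end, associate with $\gamma$ the function

$$\lambda(s):=\int^s\gamma-b\,\mathbf 1_{s>s_0}.\tag{A.1}$$

Testing with constants shows that $\lambda$ vanishes at both ends. Testing with $a\mathbf 1_{s<s'}$, where $s'$ is a knot with label $a$, shows that $\lambda$ is a string on each side of $s_0$.

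**Induction on the rank.** We show that there are constants $C_r$, depending only on $r$, $m$, and $L$, such that on intervals of rank at most $r$:

(a) every string satisfies $(\operatorname{diam}\lambda)^2\le C_r\operatorname{def}\lambda$;

(b) every string satisfies $\int|\dot\lambda|\le C_r\max|\lambda|$;

(c) $\int|\gamma|\le C_r|b|$.

For rank zero, strings are affine and $\gamma$ is constant, so $C_0=4$ works. Now consider an interval of rank $r\ge1$ whose labels span $S$. Split strings, $b$, and $\gamma$ into their components in $S$ and $S^\perp$. The components in $S^\perp$ are covered by the case of rank zero. The defect of each component of a string is at most that of the string. We may therefore assume that all values lie in $S$.

Since $E$ is finite, there is $\varepsilon\in(0,\frac12]$, depending only on $m$ and $L$, with the following property. If $E'\subset E$ spans $S$ and $0\ne x\in S$, then $|\langle a,x\rangle|>2\varepsilon|a||x|$ for some $a\in E'$. Indeed, write $x$ in a basis from $E'$, with coefficients $O(|x|)$, and expand $\langle x,x\rangle$. Because $\lambda$ is orthogonal to the label at each knot, we obtain:

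(∗) If $0\ne x\in S$ and $|\lambda-x|\le2\varepsilon|x|$ on a subinterval, then this subinterval has rank less than $r$.

Put $\theta:=(1-\varepsilon^2/C_{r-1})^{1/2}<1$. Statement (a) for rank $r-1$ gives:

(∗∗) If a string on an interval of rank less than $r$ has $|\lambda|\le R$ and diameter at least $\varepsilon R$, then $\min|\lambda|\le\theta R$.

*Proof of (a).* Let $R:=\max|\lambda|>0$. By convexity it is attained at an end, with value $x$. By (∗), the string must leave the ball of radius $\varepsilon R$ around $x$. The portion up to the first exit has rank less than $r$. Hence $\varepsilon^2R^2\le C_{r-1}\operatorname{def}\lambda$, while $\operatorname{diam}\lambda\le2R$.

*Proof of (b).* Split the interval into at most two parts on which $|\lambda|$ is monotone. On each part, start from the end with the larger norm $R$. Follow the string until it has moved a distance $\varepsilon R$ or the part ends. By (∗), this portion has length at most $C_{r-1}R$. If the part has not ended, (∗∗) shows that the norm has dropped to at most $\theta R$. Repeating the argument bounds the length of the part by $C_{r-1}R/(1-\theta)$.

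*Proof of (c).* Let $\lambda$ be given by (A.1). By convexity, $|\lambda|$ is nondecreasing before $s_0$ and nonincreasing after it. Put $R:=\max|\lambda(s_0\pm)|$. By (b), it suffices to prove $R\le C|b|$, and we may assume $0<|b|\le\varepsilon R$.

Move left from $s_0$ until $\lambda$ is at distance $\varepsilon R$ from $\lambda(s_0-)$. Move right until it is at distance $\varepsilon R$ from $\lambda(s_0+)$. Both points exist, because $|\lambda(s_0\pm)|\ge\varepsilon R$ and $\lambda$ vanishes at the ends. Let $I'$ be the interval between them. On $I'$, the function $\lambda$ stays within $2\varepsilon R$ of a vector of norm $R$. So $I'$ has rank less than $r$, by (∗). By (∗∗) and monotonicity, $|\lambda|\le\theta R$ at both ends of $I'$.

Let $\lambda'$ be the function (A.1) for the interval $I'$, with the same $s_0$ and $b$. By induction, $|\lambda'|\le C_{r-1}|b|$. The difference $\lambda-\lambda'$ has neither a jump nor a kink at $s_0$. It is thus a string on $I'$, with the same end values as $\lambda$. Convexity gives
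$$R-C_{r-1}|b|\le\theta R.$$
This proves (c), and the lemma follows with $r=m-1$. □
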